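\documentclass{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The convolution theorem for L\'evy noise and sparse parameter sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study on which parameter sets the convolution theorem holds for randomized estimators in a shift experiment with absolutely continuous, infinitely divisible noise. For signals with a given uniform bound, observed at discrete times in $\R^d$-valued L\'evy noise, it holds for all choices of the times if and only if every non-zero projection of the process has paths of unbounded variation. For general parameter sets in $\R^d$ we give a geometric criterion which is exact up to an arbitrarily small thickening of the set. For gamma noise the parameter sets are determined completely. For real stable noise of index $\alpha<2$ and a bounded interval of parameters, an estimator which is equivariant in law can have finite variance if and only if $\alpha<1$.
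\end{abstract}

\subjclass[2020]{Primary 62B15; secondary 62F12, 60G51, 42B10}
\maketitle

\section{Introduction}

The convolution theorem of H\'ajek (1970) and Inagaki (1970) can be traced to a result of Boll (1955) about shift experiments. Let $P$ be absolutely continuous on $\R^d$. If a Markov kernel maps $P\ast\varepsilon_\vartheta$ to $Q\ast\varepsilon_\vartheta$ for all $\vartheta\in\R^d$, then $Q=\nu\ast P$ for some distribution $\nu$. Janssen and Ostrovski (2013) asked what remains when $\vartheta$ only runs through a sparse set $\Theta$. For a normal law on the line they need no more than an interior point of $\overline\Theta$ (their Theorem 2). For other laws they assume bounded completeness (their Theorem 12) and check it with Wiener's closure theorem. Their two non-Gaussian applications, L\'evy noise at discrete times and the endpoints of a density, therefore use parameters which are dense in every coordinate.

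We determine how far this density assumption can be relaxed for infinitely divisible $P$. The answer depends on the paths of the associated L\'evy process. Equivariance on an open set extends by itself along the directions of unbounded variation. In the remaining directions $\Theta$ has to contain approximate translates of all finite subsets of a closed set $S$, the support of the convolution inverse of $P$. The set $S$ may be a single point. Then every open set suffices, even where bounded completeness fails, and this is the case in the endpoint model. For a process of bounded variation, however, $S$ is unbounded at all times outside one arithmetic progression. At these times the convolution theorem is false on every bounded parameter set.

Some related work should be mentioned. In the Gaussian case the proof by characteristic functions, see Bickel et al.\ (1993), permits small parameter sets because the means of bounded statistics are analytic in the parameter; see Droste and Wefelmeyer (1984). Millar (1983) treated exponential limit experiments. Le Cam (1994) considered infinite dimensions, where P\"otzelberger, Schachermayer and Strasser (2000) found counterexamples. Ours already occur on the real line. Completeness of full location families is studied by Mattner (1992), and bounded completeness in infinite dimensions by Hallin, Werker and Zhou (2023). Nickl and Rei\ss{} (2012) use pseudo-locality of the deconvolution operator for certain processes of bounded variation. Berger and Schilling (2026) discuss unique continuation for L\'evy operators and their semigroups. We know of no earlier criterion for the convolution theorem under L\'evy noise on a restricted parameter set. The classical analytic ideas we use are credited where they occur.

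The plan is as follows. The rest of this section states the results for the L\'evy model. Section \ref{sec:zero} constructs unbiased estimators of zero and defines $S$. Section \ref{sec:main} contains the criterion, Theorem \ref{thm:main}, and its applications. The unique continuation theorem needed there is proved in Section \ref{sec:uc}.

We begin with the model of Example 5 in Janssen and Ostrovski (2013), here in $d$ dimensions. Let $(Z_t)_{t\ge0}$ be a L\'evy process in $\R^d$ such that $\mathcal L(Z_t)$ is absolutely continuous for all $t>0$. For times $0=t_0<t_1<t_2<\dots$ we observe
\begin{equation}\label{model}
X=(Z_{t_i}+\vartheta_i)_{i\in\N},
\end{equation}
and the signal $\vartheta=(\vartheta_i)_{i\in\N}$ is to be estimated.

\begin{defn}
Let $P$ be a distribution on $\R^d$ or $(\R^d)^\N$ and let $\Theta$ be a non-empty subset of that space. An estimator, given by a Markov kernel $K$, is \emph{$\Theta$-equivariant with error law $Q$} if
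\begin{equation}\label{equi}
K(P\ast\varepsilon_\vartheta)=Q\ast\varepsilon_\vartheta\quad\text{for all }\vartheta\in\Theta .
\end{equation}
We say that \emph{the convolution theorem holds on $\Theta$} if every such $Q$ equals $\nu\ast P$ for some probability measure $\nu$.
\end{defn}

Kernels are the form in which regular sequences of estimators appear in a dominated limit experiment. A kernel becomes an ordinary statistic when an independent uniform variable is added to the data, which leaves the likelihood ratios unchanged. Introduce the linear space
\[
W=\{\xi\in\R^d:\ t\mapsto\xi\cdot Z_t\text{ has a.s.\ bounded variation on }[0,1]\}.
\]

\begin{thm}\label{thm:levy}
Consider \eqref{model} with $\Theta=\{\vartheta:\sup_i|\vartheta_i|\le c\}$, where $0<c<\infty$.

(a) If $W=\{0\}$, the convolution theorem holds on $\Theta$ for every choice of the times.

(b) If $W\ne\{0\}$, there is a $\tau>0$, depending only on the process, such that the convolution theorem fails on $\Theta$ as soon as $t_j-t_{j-1}\notin\tau\N$ for one $j$.
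\end{thm}

The next two examples concern a single real observation. The first shows that exceptional times do occur. The second shows that the failure can affect the risk.

\begin{example}[Gamma noise]\label{ex:gamma}
Let $P$ have the density $\gamma_t(x)=x^{t-1}e^{-x}/\Gamma(t)$, $x>0$, and let $\emptyset\ne\Theta\subset\R$ be arbitrary.

(a) For $t\notin\N$ the convolution theorem holds on $\Theta$ iff, for every $\delta>0$, the $\delta$-neighbourhood of $\Theta$ contains an interval of length $1/\delta$.

(b) For $t\in\N$ it holds iff, for every $\delta>0$, some interval of length $\delta$ contains at least $t+1$ points of $\Theta$.

Thus $\{1/k:k\in\N\}$ suffices for $t=1$. For $t=1/2$ it does not suffice to have equivariance on the whole line except for intervals of a fixed, arbitrarily small length around the integers. The proofs are given in Example \ref{ex:gamma2}.
\end{example}

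\begin{example}[Stable noise]\label{ex:stable}
Let $P$ be a non-degenerate stable law of index $\alpha\in(0,2)$ and $\Theta=[-L,L]$, $0<L<\infty$. If $\alpha\ge1$, every $\Theta$-equivariant estimator has infinite variance. If $\alpha<1$, there is a $\Theta$-equivariant estimator with exponential tails, although the noise now has heavier tails. See Theorem \ref{thm:tails} and Remark \ref{rem:stable}.
\end{example}

\section{Unbiased estimators of zero and the support of the convolution inverse}\label{sec:zero}

From now on $P$ is an absolutely continuous, infinitely divisible law on $\R^d$ with Gaussian covariance $A$ and L\'evy measure $\Lambda$. Its Fourier transform $\widehat P(\xi)=\int e^{i\xi\cdot x}P(dx)$ has no zeros. We write $E_\vartheta$ for the expectation when $X$ has the law $P\ast\varepsilon_\vartheta$. The letter $C$ denotes constants which may change from line to line.

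By Sato (1999), Theorem 21.9, the space $W$ of the associated process is
\begin{equation}\label{W}
W=\Big\{\xi:\ A\xi=0,\ \int_{|x|\le1}|\xi\cdot x|\,\Lambda(dx)<\infty\Big\}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $W$. We choose orthonormal coordinates with $W=\R^m\times\{0\}$, $0\le m\le d$.

Write $P=P_1\ast P_2$, where $P_2$ is the compound Poisson law of the jumps with $|x|>1$. It has a convolution inverse $P_2^{-1}$, a finite signed measure, obtained by changing the sign of $\Lambda$ in the exponential series. We have $\widehat P_1=e^{-\psi}$, where $\psi$ is smooth and all its derivatives are polynomially bounded. The even function
\[
\omega(\xi):=\Re\psi(\xi)=\tfrac12\xi\cdot A\xi+\int_{|x|\le1}(1-\cos\xi\cdot x)\,\Lambda(dx)
\]
inherits from $1-\cos$ the inequality
\begin{equation}\label{sub}
\omega(\xi+\zeta)\le2\omega(\xi)+2\omega(\zeta).
\end{equation}
Put $\Omega(s)=2\int_{|x|\le1}\min(1,s^2|\Pi x|^2)\,\Lambda(dx)$ for $s\in\R$. This function increases with $|s|$, and \eqref{W} gives
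\begin{equation}\label{Omega}
\omega(\Pi\xi)\le\sum_{j\le m}\Omega(\xi_j),\qquad \Omega(s)\le C|s|,\qquad
\int_0^\infty\frac{\Omega(s)}{s^2}\,ds=4\int_{|x|\le1}|\Pi x|\,\Lambda(dx)<\infty .
\end{equation}
The first lemma is the classical construction of Ingham (1934).

\begin{lem}\label{lem:ingham}
For each $\eta>0$ there is a probability density $r$ on $[-\eta,\eta]$ whose Fourier transform has only real zeros and satisfies
\begin{equation}\label{ingham}
|\widehat r(s+i\sigma)|\le C\exp\big(\eta|\sigma|-2\Omega(|s|+1)-\sqrt{|s|}\big),\qquad s,\sigma\in\R .
\end{equation}
\end{lem}

\begin{proof}
Let $n_k=\lceil2\Omega(2^{k+1}+1)+2^{(k+1)/2}\rceil$ and $a_k=e2^{-k}$. By \eqref{Omega} there is a $k_0$ with $\sum_{k\ge k_0}n_ka_k\le\eta$. Take $n_k$ uniform variables on $[-a_k,a_k]$ for each $k\ge k_0$, all independent, and let $r$ be the density of their sum. Then
\[
\widehat r(z)=\prod_{k\ge k_0}\Big(\frac{\sin a_kz}{a_kz}\Big)^{n_k}
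\]
has only real zeros. Since $|z^{-1}\sin z|\le e^{|\Im z|}\min(1,|z|^{-1})$, we have $|\widehat r(s+i\sigma)|\le e^{\eta|\sigma|-n_k}$ for $2^k\le|s|<2^{k+1}$, $k\ge k_0$. The range $|s|<2^{k_0}$ only affects $C$.
\end{proof}

\begin{defn}
For $\eta>0$ let $\mathcal U_\eta$ be the space of continuous integrable functions $u:\R^d\to\R$ which vanish at infinity and satisfy $(u\ast P)(x)=0$ whenever $|\Pi x|>\eta$. Put
\[
S=S(P)=\{s\in W:\ \text{for every }\eta>0\text{ there is a }u\in\mathcal U_\eta\text{ with }u(s)\ne0\}.
\]
\end{defn}

One may think of $S+W^\perp$ as the support of the inverse Fourier transform of $1/\widehat P$, although this transform need not exist as a distribution. The statistical meaning of $\mathcal U_\eta$ comes from
\begin{equation}\label{zero}
E_\vartheta\,u(a-X)=(u\ast P)(a-\vartheta).
\end{equation}
Hence $u(a-X)$ is an unbiased estimator of zero on $\Theta$ if $\dist(\Pi a,\Pi\Theta)>\eta$.

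\begin{lem}\label{lem:S}
(a) There are $u_n\in\mathcal U_{1/n}$ such that the functions $R_n=u_n\ast P$ are probability densities which converge weakly to $\varepsilon_0$. If $m\ge1$, then $z\mapsto\widehat R_n(z,0,\dots,0)$ is entire of exponential type and has only real zeros.

(b) The set $S$ is closed and non-empty. Every $u\in\mathcal U_\eta$ vanishes at all points $x$ with $\dist(\Pi x,S)>\eta$.
\end{lem}

\begin{proof}
(a) Take $r$ from Lemma \ref{lem:ingham} with $\eta=1/(nd)$. Let $b$ be a probability density on $\R$ in the Schwartz class such that $\widehat b$ has compact support. Put
\[
R_n(x)=\prod_{j\le m}r(x_j)\prod_{j>m}nb(nx_j).
\]
On the support of $\widehat R_n$ the vector $\xi-\Pi\xi$ is bounded, so that $\omega(\xi)\le2\sum_{j\le m}\Omega(\xi_j)+C$ by \eqref{sub} and \eqref{Omega}. Cauchy's estimate on discs of radius one and \eqref{ingham} bound each derivative of $\widehat r$ by a multiple of $\exp(-2\Omega(s)-\sqrt{|s|})$. Hence $\widehat R_ne^{\psi}$ is the Fourier transform of a real Schwartz function $g$, and $g\ast P_1=R_n$. Take $u_n=g\ast P_2^{-1}$.

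(b) Let $s\in W\setminus S$. For some $\rho>0$ all members of $\mathcal U_{2\rho}$ vanish at $s$. If $u\in\mathcal U_\rho$ and $|\Pi h|\le\rho$, then $u(\cdot+h)\in\mathcal U_{2\rho}$. So all members of $\mathcal U_\rho$ vanish on $\{x:|\Pi x-s|\le\rho\}$. It follows that $S$ is closed. It also follows that, for compact $B\subset W\setminus S$, we have $u_n=0$ on $\Pi^{-1}B$ for large $n$.

Now let $u\in\mathcal U_\eta$ and $\dist(\Pi x,S)>\eta$. Take for $B$ the closed ball of radius $\eta$ around $\Pi x$ in $W$. For large $n$,
\[
(u\ast R_n)(x)=\int u_n(x-z)\,(u\ast P)(z)\,dz=0 ,
\]
and the left side tends to $u(x)$. If $S$ were empty, this argument would give $u_1\equiv0$, which is false.
\end{proof}

\begin{lem}\label{lem:times}
Let $(Z_t)$ be as in \eqref{model} with $W\ne\{0\}$. There is a $\tau>0$ such that $S_t=S(\mathcal L(Z_t))$ is unbounded for all $t>0$ outside $\tau\N$.
\end{lem}

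\begin{proof}
Write $e^{-t\varphi(s)}$, with $\varphi$ continuous, for the characteristic function of the first coordinate of $Z_t$. We may assume that $S_t$ is bounded for some $t$. Apply Lemma \ref{lem:S} to $\mathcal L(Z_t)$. The coordinate $x_1$ is bounded on the support of $u_1$, so
\[
F_t(z)=\widehat u_1(z,0,\dots,0)\big/\widehat R_1(z,0,\dots,0)
\]
is a quotient of entire functions of exponential type. Its poles can only be real, and on $\R$ it agrees with the continuous function $e^{t\varphi}$. Hence $F_t$ is entire, of order at most one. By the Riemann--Lebesgue lemma $|F_t(s)|\to\infty$ both for $s\to\infty$ and for $s\to-\infty$. So $F_t$ is not of the form $e^{az+b}$, and by Hadamard's theorem it has a zero $z_0$, say of order $l$. Note also that $\varphi$ is smooth.

If $S_{t'}$ is bounded too, then $F_{t'}'/F_{t'}=t'\varphi'=(t'/t)F_t'/F_t$ on $\R$. The two outer terms are meromorphic and therefore agree on $\mathbb C$. Their residues at $z_0$ show that $lt'/t\in\N$. Take $\tau=t/l$.
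\end{proof}

\section{The convolution theorem for infinitely divisible shift experiments}\label{sec:main}

For $B\subset W$ let $B^\delta$ be its open $\delta$-neighbourhood in $W$. We write $B\prec B'$ if for every finite $F\subset B$ and every $\eta>0$ there is an $a\in W$ with $F+a\subset(B')^\eta$. By total boundedness, the same is then true for every bounded $F\subset B$.

\begin{thm}\label{thm:main}
Let $P$ be absolutely continuous and infinitely divisible on $\R^d$, and let $\emptyset\ne\Theta\subset\R^d$.

(a) If the convolution theorem holds on $\Theta$, then $S\prec\Pi\Theta$.

(b) Suppose that $\Theta$ is open or that $W=\R^d$. If $S^\delta\prec\Pi\Theta$ for some $\delta>0$, then the convolution theorem holds on $\Theta$.

(c) The convolution theorem holds on $\{\vartheta:\dist(\vartheta,\Theta)<\delta\}$ for every $\delta>0$ if and only if $S\prec\Pi\Theta$.
\end{thm}

\begin{rem}\label{rem:main}
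(a) Both sides of \eqref{equi} are weakly continuous in $\vartheta$, so $\Theta$ may be replaced by $\overline\Theta$. If $S=\{0\}$, in particular if $W=\{0\}$, the convolution theorem therefore holds whenever $\overline\Theta$ has an interior point. If $S$ is unbounded, it fails on every bounded set.

(b) For $d=1$ and $W=\R$ it holds on intervals longer than the diameter of $S$ and fails on shorter ones.

(c) The thickening cannot be omitted. For the exponential law $S=\{0\}$, but one parameter point is not enough.
\end{rem}

The counterexamples come from the following lemma. We start with a signed convolution factor and make the kernel positive by adding unbiased estimators of zero.

\begin{lem}\label{lem:counter}
Let $\phi:\R^d\times\R^d\to\R$ be measurable with $|\phi(x,y)|\le H(y-x)$, where $H$ is bounded, integrable and vanishes at infinity. Suppose that $\phi(x,y)\ge1$ whenever $y-x$ lies in a fixed ball $B$ around $0$, and that $E_\vartheta\phi(X,y)=0$ for all $\vartheta\in\Theta$ and $y\in\R^d$. Then the convolution theorem fails on $\Theta$.
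\end{lem}

\begin{proof}
Choose $a$ with $H\le1/2$ on $B+a$. Let $w=-1/4$ on $B$ and $w=H+H(\cdot+a)$ outside $B$. Put
\[
k(x,y)=w(y-x)+\phi(x,y)-\phi(x,y+a).
\]
Then $k\ge0$ everywhere and $k\ge1/4$ for $y-x\in B$. The last two terms have the same integral over $y$. Hence $\int k(x,y)\,dy=\int w=:c$ for all $x$, and $c>0$. So $K(x,dy)=c^{-1}k(x,y)\,dy$ is a Markov kernel. For $\vartheta\in\Theta$ the law $K(P\ast\varepsilon_\vartheta)$ has the density
\[
c^{-1}E_\vartheta k(X,y)=c^{-1}(w\ast P)(y-\vartheta).
\]
Thus \eqref{equi} holds with $\widehat Q=c^{-1}\widehat w\widehat P$. If $Q=\nu\ast P$, then $\nu$ has the density $w/c$, because $\widehat P$ has no zeros. But $w<0$ on $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Suppose that $S\prec\Pi\Theta$ fails. Then there are $s_1,\dots,s_N\in S$ and $\eta>0$ such that for each $y\in\R^d$ some index $j$ satisfies
\[
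\dist(\Pi y+s_j,\Pi\Theta)>\eta .
\]
Let $j(y)$ be the least such index. Choose $v_j\in\mathcal U_\eta$ with $v_j(s_j)=2$ and put
\[
\phi(x,y)=v_{j(y)}(y+s_{j(y)}-x),\qquad H=\sum_{j\le N}|v_j(\cdot+s_j)| .
\]
By \eqref{zero} and the continuity of the $v_j$, Lemma \ref{lem:counter} applies.

(b) Let $K$ satisfy \eqref{equi}.

Step 1. Equation \eqref{equi} at a point $\vartheta$ says that all the bounded functions
\[
x\mapsto\int e^{i\xi\cdot y}K(x,dy)-e^{i\xi\cdot x}\,\widehat Q(\xi)/\widehat P(\xi),\qquad\xi\in\R^d,
\]
have mean zero under $\vartheta$. If $\Theta$ is open, Theorem \ref{thm:uc} below shows that \eqref{equi} holds on $\Theta+W^\perp=\Pi^{-1}(\Pi\Theta)$. If $W=\R^d$, this is trivially so.

Step 2. Fix $n>1/\delta$ and a continuous $h\ge0$ with compact support. For $a\in W$ put
\[
\Delta_a(\vartheta)=E_\vartheta\int h(y-a)\,K(X+a,dy)-\int h(y+\vartheta)\,Q(dy).
\]
These functions are bounded by $\sup h$. They are uniformly equicontinuous, since $h$ is uniformly continuous and translation of the density of $P$ is continuous in $L_1$. By Step 1, $\Delta_a(\vartheta)=0$ if $\Pi\vartheta+a\in\Pi\Theta$. Choose $a_N\in W$ with
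\[
\{s\in S^\delta:|s|\le N\}+a_N\subset(\Pi\Theta)^{1/N}.
\]
Then $\Delta_{a_N}\to0$ pointwise on $\Pi^{-1}(S^\delta)$. Outside this set $u_n$ vanishes, by Lemma \ref{lem:S}(b). Dominated convergence gives $\int\Delta_{a_N}u_n\to0$ as $N\to\infty$. On the other hand, by Fubini's theorem,
\[
\int\Delta_a u_n=\iint h(y-a)\,K(x+a,dy)\,R_n(x)\,dx-\int h(y)\,(u_n\ast Q)(y)\,dy .
\]
The first term on the right is non-negative. Hence $\int h\,(u_n\ast Q)\ge0$ for every $h$.

Since $\int u_n=1$, the function $u_n\ast Q$ is a probability density. Its Fourier transform $\widehat R_n\widehat Q/\widehat P$ tends to the continuous function $\widehat Q/\widehat P$ as $n\to\infty$. By L\'evy's continuity theorem this limit is $\widehat\nu$ for a probability measure $\nu$.

(c) The $\delta$-neighbourhood of $\Theta$ is open and has the projection $(\Pi\Theta)^\delta$. If $S\prec\Pi\Theta$, then $S^\delta\prec(\Pi\Theta)^\delta$ and (b) applies. Conversely, (a) gives $S\prec(\Pi\Theta)^\delta$ for all $\delta$, which means $S\prec\Pi\Theta$.
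\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
Passing to increments is a linear bimeasurable bijection of $(\R^d)^\N$, so it preserves equivariance and convolutions. The noise becomes $\bigotimes_iP^{(i)}$ with $P^{(i)}=\mathcal L(Z_{t_i-t_{i-1}})$. The parameter becomes $s_i=\vartheta_i-\vartheta_{i-1}$, where $\vartheta_0=0$.

(a) Let $K$ be equivariant with error law $Q$, and fix $n$. The parameter set contains all $s$ with $|s_i|<c/n$ for $i\le n$ and $s_i=0$ for $i>n$. Integrate out the observations with $i>n$ against $\bigotimes_{i>n}P^{(i)}$ and keep the first $n$ components of the estimator. This gives a kernel on $\R^{nd}$ which is equivariant on an open set, and its error law is the marginal $Q_n$ of $Q$. The noise $\bigotimes_{i\le n}P^{(i)}$ is absolutely continuous and infinitely divisible, and its space \eqref{W} is $\{0\}$. By Theorem \ref{thm:main}(b), $Q_n=\nu_n\ast\bigotimes_{i\le n}P^{(i)}$. The factors $\nu_n$ are unique and hence consistent. Their projective limit is the required $\nu$.

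(b) Take $\tau$ from Lemma \ref{lem:times}. Then $S(P^{(j)})$ is unbounded, while $|s_j|\le2c$. Theorem \ref{thm:main}(a) provides a kernel on $\R^d$ which is equivariant on $\{|s_j|\le2c\}$ and whose error law does not have $P^{(j)}$ as a factor. Apply it to the $j$-th increment and leave the other increments unchanged. This estimator is equivariant, and its $j$-th marginal rules out a convolution representation.
\end{proof}

We turn to the examples. Below $D$ denotes differentiation.

\begin{example}[Proofs for Example \ref{ex:gamma}]\label{ex:gamma2}
Here $W=\R$. Let $u\in\mathcal U_\eta$ and $R=u\ast P$. If $t\in\N$, then $u=(1+D)^tR$ in the sense of distributions, so $S=\{0\}$. If $t\notin\N$ and $l=\lceil t\rceil$, then $u=(1+D)^l(R\ast\gamma_{l-t})$. Hence $u(x)=0$ for $x<-\eta$, and
\[
u(x)=\frac1{\Gamma(-t)}\int_{-\eta}^{\eta} R(z)\,(x-z)^{-t-1}e^{z-x}\,dz\quad\text{for }x>\eta .
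\]
For the probability densities $R=R_n$ this is not zero. Thus $S=[0,\infty)$.

(a) Every finite set has a translate in $[0,\infty)$. So the conditions $S\prec\Theta$, $S^\delta\prec\Theta$ and $\R\prec\Theta$ coincide. The last one is the stated condition, and Theorem \ref{thm:main} applies.

(b) Let $t\in\N$, let $K$ satisfy \eqref{equi}, and let $\vartheta_0<\dots<\vartheta_t\le\vartheta_0+\delta$ lie in $\Theta$. Translating $K$ and $\Theta$ does not change $Q$, so we may take $\vartheta_0=0$. Put
\[
c_j=\prod_{l\ne j}(\vartheta_l-\vartheta_j)^{-1},\qquad\mu=\sum_{j=0}^t c_je^{-\vartheta_j}\varepsilon_{\vartheta_j}.
\]
Then $\mu\ast P$ has the density $\Gamma(t)^{-1}e^{-x}\sum_jc_j(x-\vartheta_j)_+^{t-1}$. The sum is a B-spline, which is positive on $(0,\vartheta_t)$ and zero outside $[0,\vartheta_t]$; see Curry and Schoenberg (1966). After normalizing $\mu$, the measure $\mu\ast P$ is a distribution on $[0,\delta]$. Therefore $\mu\ast Q=K(\mu\ast P)$ is a distribution. As $\delta\to0$ its Fourier transform tends to $\widehat Q/\widehat P$, and the convolution theorem follows.

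Conversely, suppose that no closed interval of length $4\rho$ contains more than $t$ points of $\Theta$. Let $p_y$ be the monic polynomial of degree $t$ with one zero at each point of $\Theta\cap[y-2\rho,y+2\rho]$ and its remaining zeros at $y$. Take a smooth $\chi$ with support in $[-2\rho,2\rho]$ and $\chi=1$ on $[-\rho,\rho]$. Put
\[
g_y(x)=(-1)^te^{x-y+\rho}p_y(x)\chi(x-y),\qquad\phi(\cdot,y)=(1-D)^tg_y .
\]
Integration by parts gives $E_\vartheta\phi(X,y)=g_y(\vartheta)$, which is zero on $\Theta$. The function $\phi$ is measurable and bounded, and it vanishes for $|x-y|>2\rho$. For $|x-y|\le\rho$ it equals $t!\,e^{x-y+\rho}\ge1$. Lemma \ref{lem:counter} applies.
\end{example}

\begin{example}[Endpoints of a density]
For the endpoints of the uniform law, the limit experiment in Section 4 of Janssen and Ostrovski (2013) has the noise $P=\mathcal L(X_1,-X_2)$ with independent standard exponential $X_1,X_2$. Here $W=\R^2$ and $u=(1+\partial_1)(1-\partial_2)(u\ast P)$, so $S=\{0\}$. The convolution theorem, obtained there for dense $\Theta$, thus holds as soon as $\overline\Theta$ has an interior point. For bounded $\Theta$ the experiment is not boundedly complete. Indeed, by \eqref{zero} the statistic $u_1((a,-a)-X)$ is a non-trivial unbiased estimator of zero for large $a$.
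\end{example}

\begin{example}[A critical length]
Let $\ell>0$ and $P=\mathcal L(X_1+\ell N)$, where $X_1$ is standard exponential and $N$ is independent of it with $\Pr(N=k)=2^{-k-1}$, $k\ge0$. This law is infinitely divisible with $W=\R$. The equation $R=u\ast P$ gives $u=(1+D)(2R-R(\cdot-\ell))$. So $S\subset\{0,\ell\}$, and Lemma \ref{lem:S}(b), applied to $u_n$, gives equality. The convolution theorem holds on $[0,L]$ for $L>\ell$ and fails for $L<\ell$.
\end{example}

Our last application exhibits explicit error laws. Their tails are exponential, however heavy the tails of $P$ are.

\begin{thm}\label{thm:tails}
Let $d=1$, $W=\R$ and $\Theta=[-L,L]$, $0<L<\infty$. For all sufficiently large $\beta$ there is a $\Theta$-equivariant estimator whose error law has the density
\[
q(y)=\frac1{\pi\beta\cosh(y/\beta)} .
\]
\end{thm}

\begin{proof}
Step 1. We construct bounded unbiased estimators of the powers $\vartheta^j$. Take $r$ from Lemma \ref{lem:ingham} with $\eta=1$ and put $\chi=r\ast1_{[-L-1,L+1]}$. Then $\chi=1$ on $\Theta$, and $\widehat\chi$ satisfies \eqref{ingham} with $L+2$ in place of $\eta$. For $z\in\mathbb C$ define
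\[
g_z(x)=\frac1{2\pi}\int\widehat\chi(z-s)\,\frac{e^{isx}}{\widehat P(s)}\,ds .
\]
By \eqref{sub} and \eqref{Omega}, $|\widehat P(s)|^{-1}\le C\exp(2\Omega(\Re z-s)+C|z|)$. Hence $g_z(x)$ is entire in $z$, and $|g_z(x)|\le Ce^{C|z|}$ uniformly in $x$. Fourier inversion gives $E_\vartheta g_z(X)=\chi(\vartheta)e^{iz\vartheta}$. Let $\phi_j(x)$ be the real part of $(-i\partial_z)^jg_z(x)$ at $z=0$. Cauchy's formula on the circle $|z|=j$ yields a constant $B\ge L$ such that
\[
|\phi_j|\le B^j,\qquad E_\vartheta\phi_j(X)=\vartheta^j\qquad(j\ge1,\ \vartheta\in\Theta).
\]

Step 2. We have $q(y)/q(y-\vartheta)=\cosh(\vartheta/\beta)-\tanh(y/\beta)\sinh(\vartheta/\beta)$. For complex $|\vartheta|\le\beta/2$ this differs from $1$ by at most $e^{1/2}-1<2/3$. Therefore
\[
q(y-\vartheta)=q(y)+\sum_{j\ge1}q_j(y)\vartheta^j,\qquad|q_j|\le3(2/\beta)^jq .
\]
Each $q_j=(-1)^jq^{(j)}/j!$ has integral zero. For $\beta\ge8B$ the function
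\[
k(x,y)=q(y)+\sum_{j\ge1}q_j(y)\phi_j(x)
\]
is non-negative, because $3\sum_{j\ge1}4^{-j}=1$. It has integral one in $y$, and $E_\vartheta k(X,y)=q(y-\vartheta)$ on $\Theta$.
\end{proof}

\begin{rem}\label{rem:stable}
A stable law of index $\alpha<2$ has the L\'evy density $c_\pm|x|^{-1-\alpha}$ on the two half-lines. For $\alpha<1$ we get $W=\R$, and Theorem \ref{thm:tails} applies. For $\alpha\ge1$ we get $W=\{0\}$. Then every error law on $[-L,L]$ is of the form $\nu\ast P$ and has an infinite second moment. This proves the claims of Example \ref{ex:stable}.
\end{rem}

\section{Continuation along the directions of unbounded variation}\label{sec:uc}

It remains to prove the result used in Step 1 of the proof of Theorem \ref{thm:main}(b). Nothing is assumed about the regularity of $\Lambda$. Its mass may sit on widely separated scales, and in directions which change with the scale.

\begin{thm}\label{thm:uc}
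Let $P$ be absolutely continuous and infinitely divisible on $\R^d$, and let $\phi:\R^d\to\mathbb C$ be bounded and measurable. If $f(\vartheta)=E_\vartheta\phi(X)$ vanishes on an open set $U$, then it vanishes on $U+W^\perp$.
\end{thm}

For $d=1$ this is close to the gap theorems of Levinson, Beurling and de Branges; see Koosis (1988), Chapter VII. We combine an estimate of that kind with the moving surfaces of Holmgren's uniqueness theorem; see H\"ormander (1983), Chapter 8. The proof rests on three lemmas. The first is a Phragm\'en--Lindel\"of statement of classical type.

\begin{lem}\label{lem:PL}
Let $0\le y_k\le2^k/8$ for $k\ge k_0$, with $\sum_k2^{-k}y_k=\infty$. Let $G$ be entire with $|G(z)|\le\exp(c\max(\Im z,0))$ for some $c>0$. If $|G|\le1$ on all segments $[2^k,2^{k+1}]+iy_k$, $k\ge k_0$, then $G$ is constant.
\end{lem}

\begin{proof}
The function $h=\log^+|G|$ is continuous and subharmonic. The numbers
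\[
\alpha_k=\sup\{h(z)/\Im z:\ |z|\le2^k,\ \Im z>0\}
\]
increase with $k$ and lie in $[0,c]$. Fix $k$ and put $a=2^{-k}y_k\le1/8$. The function
\[
g(z)=\alpha_{k+2}\Im z-2^{-k}h(2^kz)
\]
is superharmonic, and it is non-negative on the closure of $B=\{|z|<4,\ \Im z>0\}$. It equals $\alpha_{k+2}a$ on the lower side of the square $[1,2]+i[a,a+1]$. The disc $B_0=\{|z-(3+i)/2|\le1/4\}$ lies in this square, at distance at least $1/8$ from its boundary. By the minimum principle $g\ge c_1\alpha_{k+2}a$ on $B_0$, with an absolute constant $c_1>0$.

By Hopf's lemma, the harmonic measure of $\partial B_0$ in $B\setminus B_0$ is at least $c_2\Im z$ for $z\in B$ with $|z|\le1$, where $c_2>0$ is absolute. At these points $g(z)\ge c_1c_2\alpha_{k+2}a\Im z$. This means
\[
c_1c_2\,\alpha_{k+2}\,2^{-k}y_k\le\alpha_{k+2}-\alpha_k .
\]
The right side is summable over $k$. Hence all $\alpha_k$ are zero, so $|G|\le1$ on $\mathbb C$ and Liouville's theorem applies.
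\end{proof}

Let $M$ be a measure on $\R^d\setminus\{0\}$ with bounded support and $\int|x|^2M(dx)<\infty$. Put
\[
\omega_M(\xi)=\int(1-\cos\xi\cdot x)\,M(dx),\qquad W_M=\Big\{\xi:\int|\xi\cdot x|\,M(dx)<\infty\Big\}.
\]
Let $\mathcal F(M)$ be the class of continuous integrable functions $F:\R^d\to\mathbb C$ with $\int|\widehat F|e^{\omega_M}<\infty$. Call a unit vector $v$ \emph{essential} if, for every $\delta>0$, the integral of $|x|$ with respect to $M$ over the cone $\{x:|x/|x|-v|<\delta\}$ is infinite.

\begin{lem}\label{lem:local}
Let $v$ be essential and let $F\in\mathcal F(M)$ vanish on an open ball. Let $x_0$ be a boundary point of the ball whose outer unit normal $n$ satisfies $n\cdot v\ne0$. Then $F$ vanishes near $x_0$.
\end{lem}

\begin{proof}
A translation does not change $|\widehat F|$, and a dilation of $M$ does not change the essential vectors. So we may assume that $x_0=0$ and that the ball has centre $-n$ and radius $1$. Then
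\begin{equation}\label{Phi}
\Phi(x):=n\cdot x+|x|^2\ge|x|^2/2\quad\text{on }\supp F .
\end{equation}
Put $\delta=|n\cdot v|/8$ and $C_0=1+\int|F|+\int|\widehat F|e^{\omega_M}$.

Step 1. For $k\ge0$ let $M_k$ be the mass under $M$ of the set
\[
\{x:\ 2^{-k-1}<|x|\le2^{-k},\ |x/|x|-v|<\delta\},
\]
and put $y_k=\min\{(1-\cos2\delta)M_k/2,\ 2^k\delta/16\}$. Since $v$ is essential, $\sum2^{-k}M_k=\infty$, and hence $\sum2^{-k}y_k=\infty$. Let $x$ be in the above set, $t\in[2^k,2^{k+1}]$ and $|\xi-tn|\le2\delta t$. Then $1/2\le t|x|\le2$, so that
\[
2\delta\le(8\delta-3\delta)t|x|\le|\xi\cdot x|\le(1+2\delta)t|x|<\pi .
\]
Consequently
\begin{equation}\label{lower}
\omega_M(\xi)\ge2y_k\quad\text{if }t\in[2^k,2^{k+1}]\text{ and }|\xi-tn|\le2\delta t .
\end{equation}

Step 2. We show that there is a $c>0$, depending only on $\delta$, such that
\begin{equation}\label{small}
\Big|\int F(x)\,e^{i\eta\cdot x+iz\Phi(x)}\,dx\Big|\le C_0e^{-cy_k}
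\end{equation}
whenever $\eta\in\R^d$, $|\eta|\le2^k\delta$, and $z=t+iy_k$ with $t\in[2^k,2^{k+1}]$. We may assume $y:=y_k>0$. Consider
\[
J(\lambda)=\int F(x)\exp\big(i\eta\cdot x+iz\Phi(x)-\lambda y|x|^2\big)\,dx .
\]
By \eqref{Phi}, $J$ is analytic and bounded by $C_0$ for $\Re\lambda>-1/2$.

Let $\lambda\in I:=[8/\delta-1,16/\delta-1]$ and $\sigma=(\lambda+1)y$. Then $8y/\delta\le\sigma\le t$. Insert the Fourier inversion formula for $F$ and evaluate the Gaussian integral over $x$. Since $|\sigma-it|\ge1$, we obtain $|J(\lambda)|\le\int|\widehat F(\xi)|e^{\Psi(\xi)}d\xi$. Here, with $\zeta=tn+\eta-\xi$,
\[
\Psi(\xi)=-\Re\frac{|\zeta|^2-y^2+2iy\,\zeta\cdot n}{4(\sigma-it)}
=\frac{2ty\,\zeta\cdot n+\sigma y^2-\sigma|\zeta|^2}{4(\sigma^2+t^2)} .
\]

If $|\zeta|\ge\delta t$, both $2ty|\zeta|$ and $\sigma y^2$ are at most $\sigma|\zeta|^2/4$. Hence
\[
\Psi(\xi)\le-\frac{\sigma|\zeta|^2}{16t^2}\le-\frac{\sigma\delta^2}{16}\le-\frac{\delta y}2 .
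\]
If $|\zeta|<\delta t$, the numerator is at most $2t^2y$, so $\Psi(\xi)\le y$. In this case $|\xi-tn|\le2\delta t$, and \eqref{lower} gives $\Psi(\xi)\le\omega_M(\xi)-y$.

In both cases $\Psi\le\omega_M-\delta y/2$. Thus $|J|\le C_0e^{-\delta y/2}$ on $I$. Apply the two-constants theorem in $\{\Re\lambda>-1/2\}\setminus I$. It gives $|J(0)|\le C_0e^{-cy}$, where $c$ is $\delta/2$ times the harmonic measure of $I$ at $0$. This is \eqref{small}.

Step 3. Fix $\eta\in\R^d$ and consider the entire function
\[
G(z)=\frac1{2C_0}\int_{\{\Phi\le c\}}F(x)\,e^{i\eta\cdot x+iz(\Phi(x)-c)}\,dx .
\]
By \eqref{Phi}, $|G(z)|\le\exp(c\max(\Im z,0))$. For $\Im z\ge0$ the integral of the same integrand over $\{\Phi>c\}$ is bounded by $C_0$. Together with \eqref{small} this gives $|G|\le1$ on $[2^k,2^{k+1}]+iy_k$ for all large $k$. By Lemma \ref{lem:PL}, $G$ is constant. The sphere $\{\Phi=c\}$ is a null set, so $G(-iy)\to0$ as $y\to\infty$. Hence $G(0)=0$.

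Since $c$ does not depend on $\eta$, the Fourier transform of $F1_{\{\Phi\le c\}}$ vanishes identically. Finally, $\{\Phi\le c\}$ is a neighbourhood of $0$.
\end{proof}

\begin{lem}\label{lem:global}
If $F\in\mathcal F(M)$ vanishes on an open set $U$, then it vanishes on $U+W_M^\perp$.
\end{lem}

\begin{proof}
We use induction on $d$ and may assume $W_M\ne\R^d$. Then $\int|x|\,M(dx)=\infty$, and by compactness of the sphere there is an essential vector $v$. If $\xi\cdot v\ne0$, then $|\xi\cdot x|/|x|$ is bounded away from zero on a cone around $v$, so $\xi\notin W_M$. Thus $W_M\subset v^\perp$.

We first show that $F=0$ on $U+\R v$. Let $a\in U$ and $L>0$. For $0\le s\le L$ let $B_s$ be the closed ball with centre $a+sv$ and radius $\rho(1-s/(2L))$, where $\rho>0$ is so small that $B_0\subset U$. Suppose that one of these balls meets $\supp F$, and let $s_0>0$ be the first such $s$. Then $F$ vanishes inside $B_{s_0}$, and there is a boundary point $x_0\in\supp F$, with outer normal $n$. The function
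\[
s\mapsto|x_0-a-sv|-\rho(1-s/(2L))
\]
is positive for $s<s_0$ and zero at $s_0$. Its derivative $-n\cdot v+\rho/(2L)$ at $s_0$ is therefore at most zero. So $n\cdot v\ne0$, which contradicts Lemma \ref{lem:local}. Hence $F(a+Lv)=0$, and the same argument works for $-v$. For $d=1$ this finishes the proof.

For $d>1$ let $M'$ and $U'$ be the images of $M$ and $U$ under the projection onto $v^\perp$, with the mass of $M'$ at $0$ removed. Then $W_{M'}=W_M$. For $\tau\in\R$ the integrable function
\[
F_\tau(x')=\int F(x'+sv)\,e^{i\tau s}\,ds,\qquad x'\in v^\perp,
\]
vanishes on $U'$ and has the Fourier transform $\xi'\mapsto\widehat F(\xi'+\tau v)$. As in \eqref{sub},
\[
\tfrac12\omega_{M'}(\xi')\le\omega_M(\xi'+\tau v)+\omega_M(\tau v).
\]
By Fubini's theorem, for almost all $\tau$ the function $F_\tau$ has a version in $\mathcal F(M'/2)$. By induction this version vanishes on the open subset $U''=U'+(W_M^\perp\cap v^\perp)$ of $v^\perp$. For every test function $g$ on $U''$, the integrable function $s\mapsto\int F(x'+sv)g(x')\,dx'$ thus has Fourier transform zero. Hence $F=0$ on $U''+\R v=U+W_M^\perp$.
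\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uc}]
Write $A=\sum_ja_ja_j^\top$ with finitely many non-zero vectors $a_j$. Let $2M$ be the sum of the restriction of $\Lambda$ to $\{|x|\le1\}$ and the images of the measure $s^{-2}ds$ on $(0,1]$ under the maps $s\mapsto sa_j$. Then $\omega_M\le\omega/2$ and $W_M=W$.

Let $\kappa$ be a smooth probability density with compact support, and put $f_\kappa(\vartheta)=\int f(\vartheta+x)\kappa(x)\,dx$. Let $b\not\equiv0$ be a Schwartz function such that $\widehat b$ is supported in the unit ball. We claim that $F=bf_\kappa$ belongs to $\mathcal F(M)$.

With $\phi_1(x)=\int\phi(x+x')P_2(dx')$ we have $\widehat F(\xi)=\int\phi_1h_\xi$, where $h_\xi$ is the convolution of $x\mapsto b(x)e^{i\xi\cdot x}$ with $\kappa\ast P_1$. The transform
\[
\widehat h_\xi(\zeta)=\widehat b(\zeta+\xi)\,\widehat\kappa(\zeta)\,e^{-\psi(\zeta)}
\]
is supported in $\{|\zeta+\xi|\le1\}$. There $\omega(\zeta)\ge\omega(\xi)/2-C$ by \eqref{sub}. The derivatives of $\psi$ grow at most polynomially, and those of $\widehat\kappa$ decrease rapidly. The Cauchy--Schwarz inequality and Plancherel's theorem give
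\[
|\widehat F(\xi)|\le C\|h_\xi\|_1\le C\sum_{|\alpha|\le d}\|\partial^\alpha\widehat h_\xi\|_2
\le C(1+|\xi|)^{-d-1}e^{-\omega(\xi)/2},
\]
which proves the claim.

Let $U_0$ be an open ball with closure in $U$. If $\kappa$ is supported close enough to $0$, then $F=0$ on $U_0$. By Lemma \ref{lem:global}, $F=0$ on $U_0+W^\perp$. The analytic function $b$ is non-zero on a dense set, so $f_\kappa=0$ on $U_0+W^\perp$. Since $f$ is continuous, the theorem follows by shrinking the support of $\kappa$ to $0$.
\end{proof}

\end{document}
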